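# An Approximation Scheme for the Optimal Communication Tree Problem with Direction-Dependent Weights on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Every edge of a graph has two nonnegative weights, one at each end. In a spanning tree, a vertex pays the largest of its weights on the incident tree edges, and the total payment is to be minimized. On general graphs this problem has no $o(\log n)$-approximation unless P = NP. We show that, for every fixed $h$, it has a deterministic efficient polynomial-time approximation scheme on graphs without a $K_h$ minor, in particular on planar graphs. On the same graphs we obtain approximation schemes for the excess of the optimum over its standard lower bound, for the maximal network lifetime, and for the minimum-weight connected vertex cover.

Keywords: *wireless network, min-power symmetric connectivity, network lifetime, excluded minor, approximation scheme*

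## INTRODUCTION

A sensor that transmits at a given power reaches all neighbors for which this power suffices. The energy needed to keep a wireless network connected is therefore a sum of maxima, one for each vertex of a spanning tree. Obstacles and fading make some links impossible and give the others irregular costs, so the input is a weighted graph of possible links. We ask for which graphs a nearly optimal tree can be found, whatever the weights.

We allow a link to cost different amounts at its two ends. This is needed even for identical sensors, for two reasons. First, every vertex pays at least for its cheapest link, and the weights left after subtracting this payment depend on the direction. Second, to maximize the lifetime of a network one has to price energy differently at different vertices.

Erzin, Plotnikov, and Shamardin [11] study the problem with symmetric weights. They find polynomially solvable cases, estimate the accuracy of the minimum spanning tree, and show that a 1.00048-approximation is NP-hard; see also Fuchs [12] for hardness results. Their heuristic starts from the subtraction just described, which is the starting point of this article.

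For symmetric weights, Althaus et al. [3] obtain the ratio $5/3+\varepsilon$ and Grandoni [15] obtains $3/2+\varepsilon$. Bentert et al. [6] prove that the excess over the unavoidable payments is NP-hard to approximate within $o(\log n)$. For direction-dependent weights, Calinescu et al. [8] give an asymptotically optimal $O(\log n)$-approximation and apply it to the network lifetime. Panigrahi [19] introduced a more general activation model, in which a link may accept several pairs of powers.

The closest approximation schemes are those of Cohen-Addad et al. [10] for connected domination problems with additive weights on graphs of bounded genus. Embeddings into graphs of small treewidth, most recently that of Le [17], control distances, but do not account for a power that is paid once and used by many edges. We know of no published approximation scheme for the present problem, even on planar graphs with symmetric weights.

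In this article we give such a scheme for arbitrary direction-dependent weights on graphs excluding a fixed minor (Theorem 2). The main step (Theorem 1) computes upper bounds on the powers whose sum is within a constant factor of the optimum and which still admit a nearly optimal tree. As in Klein's framework [16], a contraction decomposition then completes the algorithm. The difficulty is that one expensive vertex can serve arbitrarily many cheap ones, so that weights of all magnitudes interact.

## 1. STATEMENT OF THE PROBLEM AND ITS COMPLEXITY

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. Parallel edges are allowed, so a link may accept any explicitly listed pairs of powers. For every edge $e$ and each of its ends $v$, we are given a rational weight $c_{ve}\ge0$. The problem is to find a spanning tree $T$ with

$$W(T)=\sum_{v\in V}E_v(T)\to\min_T,\qquad E_v(T)=\max_{e\in T,\ e\ni v}c_{ve}.\tag{1}$$

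The weights are *symmetric* if $c_{ue}=c_{ve}$ for every edge $e=uv$. Denote the optimum by $W^*$. The case $W^*=0$ is easily recognized, and we assume $W^*>0$.

An *assignment* is a vector $p\in\mathbb R_+^V$, and $|p|=\sum_vp_v$. Let $G[p]$ be the spanning subgraph formed by the edges $e=uv$ with $c_{ue}\le p_u$ and $c_{ve}\le p_v$. Call $p$ *feasible* if $G[p]$ is connected. Problem (1) is equivalent to minimizing $|p|$ over the feasible assignments. Throughout, $p^*_v=E_v(T^*)$ for a fixed optimal tree $T^*$.

The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and a number is identified with a constant vector. A vertex set is *connected* if it induces a connected subgraph of $G$. Its *neighbors* are the vertices outside it that are adjacent to it.

We first record what cannot be achieved, using a variant of the covering reduction of [11]. Take a set $I$ of at least two elements and a family of nonempty sets $S\subseteq I$ with weights $w_S\ge0$. A subfamily is *connecting* if every two elements are linked by a chain of its members in which consecutive members intersect. Assume that the whole family is connecting.

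Subdivide every edge of the incidence graph by a new vertex, called a *port*. Give zero weights to all edges between ports and elements, and to one chosen edge at each set $S$. Every other edge at $S$ gets weight $w_S$ at $S$ and weight $\beta\ge0$ at the port.

**Lemma 1.** *In this instance, $W^*-\beta(|I|-1)$ is the least weight of a connecting subfamily. Every spanning tree $T$ yields a connecting subfamily of weight at most $W(T)-\beta(|I|-1)$.*

*Proof.* The edges that were given zero weights form a forest with one component for each element. A spanning tree contains at least $|I|-1$ other edges. These edges have distinct ports, and the sets incident to them form a connecting subfamily. Conversely, the edges at the members of a connecting subfamily include $|I|-1$ edges that complete the forest to a spanning tree. □

Three choices of the family are useful.

*Case 1.* Let $I$ be the edge set of a connected graph, and let the sets be the stars of its vertices. The connecting subfamilies are the connected vertex covers. Finding a smallest one is NP-hard for planar graphs [13]. Taking $w_S=\beta=1$, we see that (1) is NP-hard on planar graphs with symmetric weights 0 and 1.

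*Case 2.* Add one new element to all sets of a set cover instance, and take $\beta=0$. The connecting subfamilies are the covers. By [20], an $o(\log n)$-approximation of (1) on general graphs is NP-hard, as is known from [8].

*Case 3.* Apply the construction of Case 2 to the vertex cover problem in a cubic graph with $m$ edges, but take $w_S=\beta=1$. Then $W^*=m+\tau$, where $\tau\ge m/3$ is the vertex cover number. Replace the new element by a path with zero weights, attaching one port to each of its vertices. Draw the graph so that only edges with zero weights cross, and subdivide these edges between crossings. The optimum does not change. By [1], Problem (1) is thus APX-hard for symmetric weights on graphs of degree at most 4 drawn with at most one crossing per edge.

So neither bounded degree nor few crossings per edge can replace an excluded minor. From now on, $G$ has no $K_h$ minor, $h\ge4$ is fixed, and $1/\varepsilon$ is a positive integer. A *constant* is a computable number depending only on $h$ and $\varepsilon$. An algorithm is *efficient* if its running time is at most a constant times a polynomial in the input length whose degree depends only on $h$.

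## 2. TWO PARTICULAR CASES

**Lemma 2.** *Suppose that a graph has treewidth at most $w$ and each vertex has a list of at most $r$ allowed powers. A cheapest feasible assignment from the lists can be found in time $f(w)\,r^{O(w)}$ times a polynomial in the input length.*

*Proof.* Compute a tree decomposition [7] and apply the usual dynamic programming for connectivity. A state of a bag consists of the powers of its vertices and their partition into the components formed by the usable edges processed so far. Every such component must meet the bag. The power of a vertex is paid when the vertex is forgotten. The root bag consists of one vertex, whose power is paid at the end. □

The second case uses the following theorem of Bandyapadhyay et al. [5]. Given a $K_h$-minor-free graph and an integer $m$, one can partition its vertices in polynomial time into sets $Z_1,\dots,Z_m$ so that, for each $i$, contracting all edges with both ends in $Z_i$ leaves treewidth $O_h(m)$.

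**Lemma 3.** *Let $q$ be a feasible assignment and $m$ a constant positive integer. One can efficiently find a feasible assignment of cost at most*

$$\min\{|p|: p\le q,\ p\text{ is feasible}\}+2|q|/m.$$

*Proof.* Apply the cited theorem to $G[q]$, and choose a set $Z=Z_i$ with $\sum_{v\in Z}q_v\le|q|/m$. Fix the power $q_v$ at every $v\in Z$. At each other vertex allow the powers $0,q_v/m,\dots,q_v$. Raising any $p\le q$ to this form costs at most $2|q|/m$.

All edges of $G[q]$ inside $Z$ are now usable, and an edge of $G[q]$ leaving $Z$ imposes a condition only at its outer end. Contract the edges inside $Z$, put zero weights at the resulting vertices, and apply Lemma 2. □

It remains to find a suitable $q$ with $|q|=O(W^*)$.

## 3. SOME ESTIMATES FOR MINOR-FREE GRAPHS

By Mader's theorem [18], there is an integer $D=D(h)$ such that every simple minor of $G$ with $\nu$ vertices has at most $D\nu$ edges. Put $d=4D$ and $\gamma_k=(2^{k+1}D+1)^{k-1}$. The next lemma gives sparsity bounds of a familiar kind. Its proof uses the sampling method of Clarkson and Shor [9].

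**Lemma 4.** *Let $\mathcal Z$ be a family of pairwise disjoint connected sets.*

(a) *For every $X\subseteq V$, there are at most $d(|X|+|\mathcal Z|)$ pairs $(x,Z)\in X\times\mathcal Z$ in which $x$ is a neighbor of $Z$.*

(b) *Let $\mathcal X$ be another family of pairwise disjoint connected sets. Give each $X\in\mathcal X$ a nonempty trace $\tau(X)\subseteq\mathcal Z$ of size at most $k$. Suppose that $\tau(X)$ includes all members of $\mathcal Z$ that meet $X$, and that each of its other members contains a neighbor of $X$. Then there are at most $\gamma_k|\mathcal Z|$ distinct traces.*

*Proof.* (a) Select every member of $\mathcal Z$ independently with probability $1/2$. Contract the selected members, and delete all remaining vertices outside $X$. A pair $(x,Z)$ gives an edge of this minor if $Z$ is selected and the member containing $x$, if any, is not. This has probability at least $1/4$, and distinct pairs give distinct edges. The minor has at most $|X|+|\mathcal Z|$ vertices, which proves (a).

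(b) Join two members of $\mathcal Z$ if they occur in a common trace. Take any $\mathcal Z'\subseteq\mathcal Z$ and select its members as before. If exactly two members $Z,Z'$ of $\tau(X)$ are selected, then they are joined by a path whose inner vertices lie in $X$ and avoid all selected sets. The paths obtained from different $X$ have disjoint interiors, so they define a minor on the selected members.

Each joined pair in $\mathcal Z'$ becomes an edge of this minor with probability at least $2^{-k}$. Hence $\mathcal Z'$ contains at most $2^kD|\mathcal Z'|$ joined pairs. We can therefore order $\mathcal Z$ so that every member is joined to at most $2^{k+1}D$ later members. A trace consists of its first member and at most $k-1$ later members joined to it, which gives the bound. □

We use three consequences of (a), each obtained by applying it to subfamilies.

(A1) At most $|X|$ members of $\mathcal Z$ have more than $2d$ neighbors in $X$.

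(A2) If $m(x)$ is the number of members of which $x$ is a neighbor, then $\sum_{x:\,m(x)>2d}m(x)\le2d|\mathcal Z|$.

(A3) Each pair $(x,Z)$ with $x$ a neighbor of $Z$ can be given to either $x$ or $Z$ so that every vertex and every member receives at most $2d$ pairs. To do this, repeatedly remove a vertex or member that lies in at most $2d$ of the remaining pairs.

Note also that a connected set with $r\ge1$ marked vertices can be *split* into $r$ connected sets with one marked vertex each. It suffices to grow a spanning forest from the marked vertices.

Now suppose that $V$ is partitioned into $N$ connected *cells*, and each cell into at most $\lambda$ *classes*, which need not be connected. Suppose that every incidence $(v,e)$ has one of $\ell$ colors. A *copy in* $U\subseteq V$ of a tree $Y\subseteq G$ is a map $\varphi$ that sends the vertices of $Y$ to $U$ and each edge $uv$ of $Y$ to an edge joining $\varphi(u)$ and $\varphi(v)$, preserving classes and colors. It need not be injective.

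**Lemma 5.** *Let $\lambda,\ell,k$ be constants and $U_0\subseteq V$. One can efficiently find $U\supseteq U_0$ with $|U|=O(N+|U_0|)$ such that every tree with at most $k$ vertices has a copy in $U$ fixing its vertices in $U_0$.*

*Proof.* We construct $U_0\subseteq U_1\subseteq\dots\subseteq U_k=U$. Given $U_i$, a *piece* is a tree with at most $k$ vertices, not all in $U_i$, whose vertices in $U_i$ are leaves. Its other vertices form its *interior*, which is connected. Two pieces have the same *type* if some isomorphism between them preserves classes and colors, maps interior to interior, and fixes the vertices in $U_i$. Choose a maximal family of pieces with distinct types and disjoint interiors. Add these interiors to $U_i$ to obtain $U_{i+1}$.

Split the cells into at most $N+|U_i|$ connected parts, each with at most one vertex of $U_i$. As the trace of the interior of a chosen piece, take the parts containing vertices of that piece. By Lemma 4(b), there are at most $\gamma_k(N+|U_i|)$ traces. A trace involves at most $k\lambda$ classes and $k$ vertices of $U_i$, so it admits a constant number of types. Thus $|U_{i+1}|=O(N+|U_i|)$, and the bound on $|U|$ follows.

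We prove the following by induction on $r$, for $i+r\le k$: a tree $Y$ with at most $k$ vertices, at most $r$ of them outside $U_i$, has a copy in $U_{i+r}$ fixing its vertices in $U_i$. For $r=0$, take the identity.

For $r>0$, each component of $Y-U_i$, together with its incident edges in $Y$, is a piece. If it has the type of a chosen piece, then it has a copy in $U_{i+1}$. Otherwise, by maximality, its interior meets $U_{i+1}$. It then has at most $r-1$ vertices outside $U_{i+1}$, and the induction hypothesis applies. The pieces overlap only in $U_i$, which all these copies fix. So the copies, and the identity on the edges inside $U_i$, combine into a copy of $Y$. Now take $i=0$ and $r=k$.

Finally, we explain how to extend the family efficiently. Fix the shape and colors of a piece and its interior positions; there is a constant number of choices. A type is then described by labeling interior positions with classes and the other positions with vertices of $U_i$. Color coding [2] efficiently decides whether a partial labeling is realized by a piece whose interior avoids those already chosen. Backtracking therefore lists the realizable complete labelings, each after an efficiently bounded delay. At most $k!\,n$ of them describe types already used. Hence we find a new piece or certify maximality efficiently. □

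## 4. CONSTRUCTION OF CELLS AND CLASSES

Fix numbers $0<t_0<\dots<t_{J-1}$ such that $t_{j+1}\ge2t_j$ and all graphs $G[t_j]$ are disconnected. Every assignment $p$ satisfies

$$\sum_jt_j\,|\{v:p_v>t_j\}|\le2|p|.\tag{2}$$

For symmetric weights, the components of $G[t_j]$ could serve as cells. In general there are too many of them, since a single vertex can serve any number of components. The next lemma groups them without knowing which vertices the optimum uses.

**Lemma 6.** *There are constants $\lambda$ and $C$, independent of the numbers $t_j$, with the following property. One can efficiently compute an assignment $q$ and, for each $j<J$, a partition of $V$ into $n_j$ connected cells, each divided into at most $\lambda$ classes, so that*

$$|q|+\sum_jt_jn_j\le CW^*.$$

*Moreover, there exists $b\le q$ with $\sum_v(b_v-p^*_v)_+\le\varepsilon W^*$ such that, for every $j$, each class of level $j$ lies in one component of $G[b\vee t_j]$.*

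*Proof.* **Requests.** Call the components of $G[t_j]$ the *clusters* of level $j$. Any two clusters, of whatever levels, are disjoint or nested. A *request* is a pair $\rho=(j,Z)$, where $Z$ is a cluster of level $j$. Its *mass* is $t(\rho)=t_j$, and $t(A)$ denotes the total mass of a set $A$ of requests.

A vertex $v\notin Z$ is an *option* for $\rho$ if some edge $e=vz$ has $z\in Z$ and $c_{ze}\le t_j$. Let $\theta(\rho,v)$ be the least $c_{ve}$ over such edges. Then $\theta(\rho,v)>t_j$, since $v\notin Z$. If $p_v\ge\theta(\rho,v)$, then $v$ and $Z$ lie in one component of $G[p\vee t_j]$.

Apply (A3) to the clusters of each level. Let $\Omega(\rho)$ consist of the options $v$ for which the pair $(v,Z)$ is given to $Z$, so that $|\Omega(\rho)|\le2d$. Say that $p$ *serves* $\rho$ if $p_v\ge\theta(\rho,v)$ for some $v\in\Omega(\rho)$.

Suppose that $p^*$ does not serve $(j,Z)$. Some edge $vz$ of $G[p^*]$ has $z\in Z$ and $v\notin Z$. Either $p^*_z>t_j$, or $v$ is an option, $p^*_v>t_j$, and $(v,Z)$ was given to $v$. Charge the request to $z$ or to $v$ accordingly. Each vertex is charged at most $2d+1$ times per level. By (2),

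$$t(\{\rho:p^*\text{ does not serve }\rho\})\le(4d+2)W^*.\tag{3}$$

**Rounds.** The algorithm maintains a set $A$ of requests and an assignment $q$ whose nonzero entries are integer powers of 2. For the analysis only, we also maintain an assignment $p\ge p^*$. Initially $A=\varnothing$, $q=0$, and $p=p^*$, and all three only grow. Put

$$\Omega_q(\rho)=\{v\in\Omega(\rho):\theta(\rho,v)\le q_v\},\qquad\alpha=\frac1{2d+2},\qquad\eta=\alpha\varepsilon.$$

After $i$ rounds the following will hold.

- We have $|q|+t(A)\le C_iW^*$ for a constant $C_i\ge1$.
- We have $|p|\le(1+i\eta)W^*$.
- Every $\rho\notin A$ is served by $p\wedge q$ or has $|\Omega_q(\rho)|\ge i$.

This is true for $i=0$. Round $i+1$ consists of four steps.

*Step 1.* Put $H_j=\{v:q_v>t_j\}$. Add to $A$ every request $(j,Z)$ such that $Z$ meets $H_j$ or has more than $2d$ neighbors in $H_j$. By (A1) and (2), the added mass is at most $4|q|$.

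*Step 2.* Put $R=\lceil2C_i/\eta\rceil$. The *profile* of $\rho\notin A$ is

$$g(\rho)=\{(v,\lceil R\,\theta(\rho,v)/q_v\rceil):v\in\Omega_q(\rho)\}.$$

Whenever $q_v>0$, round $p_v$ up to a multiple of $q_v/R$. This costs at most $\eta W^*/2$. The set of vertices through which $p\wedge q$ serves $\rho$ now depends only on $g(\rho)$.

The *price* $\pi(g)$ of a nonempty profile is the least $q_v$ over its vertices. We claim that the distinct nonempty profiles satisfy

$$\sum_g\pi(g)=O(|q|).\tag{4}$$

Fix a power $s$ of 2, and put $B_s=\{v:q_v\ge s\}$. If the profile of $\rho=(j,Z)\notin A$ has price $s$, then $t_j<s$, and so $B_s\subseteq H_j$. By Step 1, $Z$ avoids $B_s$, and its neighborhood in $B_s$ has at most $2d$ vertices. This neighborhood contains $\Omega_q(\rho)$.

Choose one such cluster for every neighborhood that occurs. Nested clusters have nested neighborhoods in $B_s$, so chosen clusters whose neighborhoods have equal size are disjoint. Apply Lemma 4(b) for each size, with the vertices of $B_s$ as the members of $\mathcal Z$. We obtain at most $2d\gamma_{2d}|B_s|$ neighborhoods. Each carries at most $(R+1)^{2d}$ profiles. Since $\sum_ss|B_s|\le2|q|$, this proves (4).

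*Step 3.* Put $\mu=2(4d+3)/(\alpha\eta)$, and solve the linear program

$$\sum_{v,\theta}\theta x_{v\theta}+\sum_{\rho\notin A}t(\rho)y_\rho+\mu\sum_{g\ne\varnothing}\pi(g)z_g\to\min,$$

$$z_{g(\rho)}+y_\rho+\sum_{v\in\Omega(\rho)\setminus\Omega_q(\rho)}\Big(\sum_{\theta\ge\theta(\rho,v)}x_{v\theta}\Big)\ge1,\qquad\rho\notin A.\tag{5}$$

All variables are nonnegative, $z_\varnothing=0$, and for each $v$ the index $\theta$ runs over the values $\theta(\rho,v)$.

Call a profile *bad* if $p\wedge q$ does not serve its requests. The empty profile is bad. Let $x^*_{v\theta}=1$ for the largest index $\theta\le p^*_v$, if there is one, and let the other entries of $x^*$ be 0. Let $y^*$ be the indicator of the requests not served by $p^*$. By (3), the pair $(x^*,y^*)$ costs at most $(4d+3)W^*$.

If $g(\rho)$ is bad, then $p^*$ cannot serve $\rho$ through $\Omega_q(\rho)$, because $p^*\le p$. Hence $(x^*,y^*)$ alone satisfies (5) for this $\rho$.

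This has two consequences. First, setting $z_g=1$ for all nonempty profiles gives a feasible solution, so the optimal value is $O(W^*)$ by (4). Second, an optimal solution $(x,y,z)$ remains feasible if we add $(x^*,y^*)$ and set $z_g=0$ for the bad profiles. This cannot lower its value, so

$$\mu\sum_{g\ne\varnothing\text{ bad}}\pi(g)z_g\le(4d+3)W^*.\tag{6}$$

*Step 4.* Make the following changes.

- For each nonempty bad profile with $z_g\ge\alpha$, take a vertex $v$ attaining its price and raise $p_v$ to at least $q_v$. By (6), this costs at most $\eta W^*/2$.
- Add to $A$ all requests with $y_\rho\ge\alpha$.
- For each $v$, take the largest index $\theta_v$ with $\sum_{\theta\ge\theta_v}x_{v\theta}\ge\alpha$, if there is one. If $q_v<\theta_v$, raise $q_v$ to the least power of 2 that is at least $\theta_v$.

The last two changes increase $|q|+t(A)$ by at most $2/\alpha$ times the value of the program.

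Each constraint (5) has at most $2d+2$ terms, so one of them is at least $\alpha$. Hence every request with a bad profile has become served, has entered $A$, or has gained a vertex in $\Omega_q(\rho)$. All three properties thus hold for $i+1$.

**Cells.** After $2d+1$ rounds, $p\wedge q$ serves every request outside $A$. Perform Steps 1 and 2 once more, and put $b=p\wedge q$. Then

$$\sum_v(b_v-p^*_v)_+\le|p|-W^*\le\varepsilon W^*.$$

Fix $j$, and let $A_j$ consist of the clusters $Z$ with $(j,Z)\in A$. They cover $H_j$. Split them into at most $|A_j|+|H_j|$ connected parts, each with at most one vertex of $H_j$.

For each remaining cluster of level $j$, the set $\Omega_q(\rho)$ is a nonempty subset of $H_j$. By Lemma 4(b), every $B\subseteq H_j$ contains at most $\gamma_{2d}|B|$ distinct sets of this kind. If $B\neq\varnothing$, some vertex of $B$ therefore lies in at most $2d\gamma_{2d}$ of them. Starting with $B=H_j$, give these sets to that vertex, remove the vertex, and repeat.

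Attach each remaining cluster to the part containing the vertex that received its set. The enlarged parts are the cells. They are connected, and $n_j\le|A_j|+|H_j|$. Together with (2), this gives the required bound.

In each cell, let the original part be one class, and group the attached clusters into classes by profile. There are at most $\lambda=1+2d\gamma_{2d}R^{2d}$ classes in a cell. An original part lies in one cluster, and clusters with the same profile are served by $b$ through a common vertex. So every class lies in one component of $G[b\vee t_j]$.

The numbers $t_j$ entered the estimates only through (2), so $\lambda$ and $C$ do not depend on them. The proof of Lemma 6 is complete. □

## 5. THE APPROXIMATION SCHEME

We group the weights into bands by shifting, in the manner of Baker [4]. Within each band we cut an optimal solution into trees of constant size, an idea used for min-power trees in [3, 15]. Lemma 5 then moves these trees into a small vertex set.

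Round all positive weights up to integer powers of $1+\varepsilon$. This increases the optimum by a factor of at most $1+\varepsilon$. Until the end of the proof of Lemma 7, $W^*$ and $p^*$ refer to the rounded weights. With $\lambda$ from Lemma 6, define the constants

$$\Delta=\lambda(2d+1),\quad M=\lceil3\Delta/\varepsilon^2\rceil,\quad K=(1+\varepsilon)^M,\quad L=\lceil K/\varepsilon\rceil,\quad k=\Delta(\Delta+1)L.$$

Note that $K\ge2$. Take the $M$ largest integers $a$ for which $(1+\varepsilon)^a$ is less than every positive weight. For each $a$, put $t_j=(1+\varepsilon)^aK^j$, and let $J$ be the least index with $G[t_J]$ connected. Then perform the following steps.

*Step 1.* Apply Lemma 6 to obtain $q$ and the cells and classes of every level $j<J$.

*Step 2.* Let $m_j(v)$ be the number of cells of level $j$ of which $v$ is a neighbor. Put

$$\sigma_v=\lambda\sum_{j:\,m_j(v)>2d}t_{j+1}m_j(v),\qquad q'=(q+\sigma)/\varepsilon.$$

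By (A2), $|\sigma|\le2d\lambda K\sum_jt_jn_j$. Hence $|q'|\le C'W^*$ for a constant $C'$. Put $R'=\lceil C'/\varepsilon\rceil$.

*Step 3.* For each $j<J$, put $U_0=\{v:q'_v>t_j\}$ and color every incidence $(v,e)$ by a pair.

- The first entry is $\max\{c_{ve},t_j\}$ if $c_{ve}\le t_{j+1}$, and $\infty$ otherwise.
- The second entry is $\lceil R'c_{ve}/q'_v\rceil$ if $v\in U_0$ and $c_{ve}\le q'_v$, and $\infty$ otherwise.

There are at most $(M+2)(R'+2)$ colors. Apply Lemma 5 with the cells and classes of level $j$, and call the resulting set $U^j$.

*Step 4.* Let $Q^a_v$ be the maximum of $q'_v$ and all $t_{j+1}$ with $v\in U^j$.

The output is the coordinatewise maximum $Q$ of the assignments $Q^a$. The algorithm is efficient. By Lemmas 5 and 6 and by (2),

$$|Q^a|\le|q'|+K\sum_jt_j|U^j|=O\Big(|q'|+\sum_jt_jn_j\Big)=O(W^*).$$

Since $M$ is a constant, $|Q|=O(W^*)$.

**Lemma 7.** *There is a feasible assignment $p\le Q$ with $|p|\le(1+8\varepsilon)W^*$.*

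*Proof.* **The shift.** Put $\psi(x)=\sum_{j\le J:\,t_j<x}t_j$. Each power of $1+\varepsilon$ occurs among the $t_j$ for at most one $a$. If $x$ is itself such a power, then the smaller powers sum to $x/\varepsilon$. By averaging, we can fix $a$ so that

$$3\Delta\sum_v\psi(p^*_v)\le\frac{3\Delta W^*}{\varepsilon M}\le\varepsilon W^*.\tag{7}$$

**The powers that are kept.** Call $x$ *loose* if $p^*_x>q'_x$. A loose vertex satisfies

$$q_x+\sigma_x<\varepsilon p^*_x.\tag{8}$$

Take $b$ from Lemma 6, and raise $b_v$ to at least $p^*_v$ at every vertex that is not loose. Then, whenever $q'_v>0$, round the entry at $v$ up to a multiple of $q'_v/R'$. Call the result $b'$. We have $b\le b'\le q'$. By Lemma 6, (8), and the choice of $R'$,

$$|b'|\le\sum_{v\text{ not loose}}p^*_v+3\varepsilon W^*.\tag{9}$$

Write $G_j=G[b'\vee t_j]$. Each class of level $j$ lies in one component of $G_j$.

**Moving a small tree.** A *fragment* of level $j$ is a tree $Y$ with at most $k$ vertices, together with numbers $y_v\in[t_j,t_{j+1}]$ such that $c_{ve}\le\max\{b'_v,y_v\}$ for all incidences of $Y$. Its *cost* is $\sum_vy_v$.

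To *install* a fragment, take its copy $\varphi$ in $U^j$ given by Lemma 5, and raise the power of each $\varphi(v)$ to at least $y_v$. This respects the bound $Q$, and the total power grows by at most the cost of the fragment.

Together with $b'$, the new powers make all edges of the copy usable. Indeed, if $c_{ve}\le y_v$, then the first entry of the color gives $c_{\varphi(v)\varphi(e)}\le y_v$. Otherwise $t_j<c_{ve}\le b'_v\le q'_v$. In this case $v\in U_0$, so $\varphi(v)=v$. Since $b'_v$ is a multiple of $q'_v/R'$, the second entry gives $c_{v\varphi(e)}\le b'_v$.

The copy preserves classes. Hence all vertices of $Y$ lie in one component of $G_j\cup\varphi(Y)$, and replacing $Y$ by its copy preserves the connectivity of any graph containing $G_j$.

**Descent through the levels.** Start with the assignment $b'$. For $j=J,J-1,\dots,0$, we construct a set $F_j$ of edges of installed copies such that $G_j\cup F_j$ is connected. We can take $F_J=\varnothing$.

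Suppose that $F_{j+1}$ is given. Let $X_j$ consist of the loose vertices with $t_j<p^*_x\le t_{j+1}$, and let $X_{>j}$ consist of those with $p^*_x>t_{j+1}$. Every other vertex has $p^*_v\le\max\{b'_v,t_j\}$.

Choose an inclusion-minimal set $S$ of edges of $G[p^*]$ such that $G_j\cup S$ is connected. It is a forest, and each of its edges has an end in $X_j\cup X_{>j}$. The edges of $S$ at a vertex $x$ lead to distinct components of $G_j$, and hence to distinct classes. Therefore

$$\deg_S(x)\le\lambda(m_j(x)+1).\tag{10}$$

If $x\in X_j$, then $m_j(x)\le2d$, since otherwise $\sigma_x\ge t_{j+1}\ge p^*_x$, contrary to (8). So the vertices of $X_j$ have degree at most $\Delta$ in $S$.

Remove from $S$ the edges with an end in $X_{>j}$. Let $r$ be their number and $S'$ the remainder. The graph $G_j\cup S'$ has $r+1$ components, while $G_{j+1}\cup F_{j+1}$ is connected. Hence at most $r$ edges of $G_{j+1}$ suffice to connect $G_j\cup S'\cup F_{j+1}$. Make each of these edges a fragment, with $y=t_{j+1}$ at both ends.

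Next consider the forest induced by $S'$ on $X_j$, and root its trees. As long as a tree has more than $\Delta L$ vertices, cut off a minimal hanging subtree with at least $L$ vertices. Such a subtree has at most $1+\Delta(L-1)\le\Delta L$ vertices. At most $|X_j|/L$ edges are cut. Make each of them a fragment, again with $y=t_{j+1}$ at both ends. Their total cost is at most $2\varepsilon t_j|X_j|$.

Each resulting component, together with the edges of $S'$ from it to $V\setminus X_j$, is a tree with at most $k$ vertices. Make it a fragment with $y_x=p^*_x$ on $X_j$ and $y_v=t_j$ at its other vertices.

These fragments cover $S'$ and the connecting edges. Install them all, and add their copies to $F_{j+1}$ to obtain $F_j$. Then $G_j\cup F_j$ is connected. By (10), the cost at this level is at most

$$\sum_{x\in X_j}\big((1+2\varepsilon)p^*_x+\Delta t_j\big)+2t_{j+1}\sum_{x\in X_{>j}}\lambda(m_j(x)+1).\tag{11}$$

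**The total cost.** Since $t_0$ is less than every positive weight, $G_0=G[b']$. The final assignment $p$ is therefore feasible, and $p\le Q$.

The quantity $\lambda(m_j(x)+1)$ is at most $\Delta$ if $m_j(x)\le2d$, and at most $\Delta+\lambda m_j(x)$ otherwise. A loose vertex $x$ belongs to at most one $X_j$. So its contribution to the sum of (11) over all levels is at most

$$(1+2\varepsilon)p^*_x+3\Delta\psi(p^*_x)+2\sigma_x\le(1+4\varepsilon)p^*_x+3\Delta\psi(p^*_x).$$

Adding (9) and using (7), we obtain $|p|\le(1+8\varepsilon)W^*$. □

An assignment that is feasible for the rounded weights is feasible for the original ones, and $(1+8\varepsilon)(1+\varepsilon)\le1+17\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/17$, we arrive at

**Theorem 1.** *For every instance of (1) on a $K_h$-minor-free graph, one can efficiently compute an assignment $Q$ with $|Q|\le C(h,\varepsilon)W^*$ such that some feasible $p\le Q$ has $|p|\le(1+\varepsilon)W^*$.*

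Apply Lemma 3 to $Q$ with $m=\lceil C(h,\varepsilon)/\varepsilon\rceil$. The result is a feasible assignment of cost at most $(1+3\varepsilon)W^*$. Rescaling $\varepsilon$ once more gives the main result.

**Theorem 2.** *For every $h$ and $\varepsilon>0$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate solution to Problem (1) on $K_h$-minor-free graphs with arbitrary nonnegative rational weights $c_{ve}$. Its running time is $f(h,\varepsilon)$ times a polynomial in the input length whose degree depends only on $h$.*

## 6. SOME APPLICATIONS

Following [11], put $c_v=\min_{e\ni v}c_{ve}$ and $c=\sum_vc_v$. Then $W(T)-c$ is the objective function of (1) for the weights $c_{ve}-c_v$. Applying Theorem 2 to these weights, we obtain a guarantee that is impossible on general graphs, even for symmetric weights, unless P = NP [6].

**Corollary 1.** *On $K_h$-minor-free graphs, one can efficiently find a tree with $W(T)-c\le(1+\varepsilon)(W^*-c)$.*

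Now let vertex $v$ have a rational energy reserve $B_v>0$. A *schedule* uses each spanning tree $T$ for a real time $\tau_T\ge0$, subject to $\sum_T\tau_TE_v(T)\le B_v$ for all $v$. Its *lifetime* is $\sum_T\tau_T$. Let $\Lambda$ be the maximal lifetime. The next reduction is that of [8], based on the method of Garg and Könemann [14]; we include it for completeness.

**Corollary 2.** *On $K_h$-minor-free graphs, one can efficiently find a schedule of lifetime at least $(1-\varepsilon)\Lambda$.*

*Proof.* Put $a_v(T)=E_v(T)/B_v$, and start with prices $y_v=1$. In each iteration, apply Theorem 2 to the weights $y_vc_{ve}/B_v$. Use the resulting tree $T$ for time $\tau=1/\max_va_v(T)$. Add $\tau a_v(T)$ to the *load* of each vertex $v$, and multiply $y_v$ by $1+\varepsilon\tau a_v(T)$. Stop when the largest load $\ell$ is at least $\varepsilon^{-2}\ln n$. Some load grows by 1 in each iteration, so there are $O(\varepsilon^{-2}n\log n)$ iterations.

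Averaging over an optimal schedule gives $\min_T\sum_vy_va_v(T)\le|y|/\Lambda$. An iteration thus multiplies $|y|$ by at most $1+\varepsilon(1+\varepsilon)\tau/\Lambda$. Also, $1+\varepsilon x\ge(1+\varepsilon)^x$ for $x\in[0,1]$. If $\Theta$ is the total time used, then at the end

$$(1+\varepsilon)^\ell\le|y|\le n\exp\big(\varepsilon(1+\varepsilon)\Theta/\Lambda\big).$$

Dividing all times by $\ell$ gives a schedule of lifetime

$$\frac\Theta\ell\ge\frac{\ln(1+\varepsilon)-\varepsilon^2}{\varepsilon(1+\varepsilon)}\,\Lambda\ge(1-3\varepsilon)\Lambda.$$

It remains to replace $\varepsilon$ by $\varepsilon/3$. □

Subdividing edges creates no $K_h$ minor. Lemma 1 with $\beta=0$ therefore gives the next statement. For connected vertex covers, it extends the scheme of [10] from bounded genus to every excluded minor.

**Corollary 3.** *The minimum-weight connecting subfamily problem has an efficient approximation scheme when the incidence graph is $K_h$-minor-free. So does the minimum-weight connected vertex cover problem on $K_h$-minor-free graphs.*

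Finally, a minor-closed class that omits a planar graph has bounded treewidth [21]. On such a class, Lemma 2 applies with the incident weights as the lists. Together with Cases 1 and 2 of Section 1, this yields a complete classification.

**Corollary 4.** *Consider Problem (1) with direction-dependent weights on a minor-closed class of graphs.*

(a) *If the class omits a planar graph, the problem is polynomially solvable.*

(b) *If the class contains all planar graphs but not all graphs, the problem is strongly NP-hard and has an efficient approximation scheme.*

(c) *If the class contains all graphs, the problem has no $o(\log n)$-approximation unless* P = NP.

## 7. CONCLUSIONS

We showed that the optimal communication tree can be approximated to any accuracy whenever the graph of possible links excludes a fixed minor, with no assumption on the nonnegative weights. On these graphs the same holds for the excess over the unavoidable payments and for the network lifetime. The constants in the algorithm are very large, and we make no claim of practical efficiency. The proof uses the fact that every vertex must be connected, so it does not cover the version with optional relay vertices.
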